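\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\AWP}{\texttt{AWP}}

\title{A Short Analysis of Distribution Approximation\\ using Weight Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the \AWP\ algorithm of Barak and Sabato, which uses weight queries to reweight a data set so that it resembles a target distribution. We give a short, self-contained proof of their main theorem, with the same approximation factor and the same query complexity. The approximation factor follows from one exchange argument: the output is compared with any $K$ nodes that the algorithm has visited at or below the optimal pruning. This replaces a five-claim argument that uses an induction over the run and a case analysis. The same exchange also gives an approximation factor that is independent of the pruning size.
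\end{abstract}

\section{Introduction}

Suppose that a distribution cannot be sampled, but an oracle reports the mass that it assigns to a given example, or to a given cluster in a hierarchical tree of examples. \citet{BS} introduced this setting and proposed the \AWP\ algorithm for it. Starting from the root, \AWP\ repeatedly splits a cluster whose weights appear far from uniform, until it has a pruning $P_o$ with $K$ clusters. Their main theorem bounds the number of queries, and compares the error $\D_{P_o}$ of the output with the error $\D_Q$ of the best pruning $Q$ of size $K$.

The difficult part of their proof is this comparison. It classifies the nodes of $P_o$ and $Q$ into five sets and proceeds through five claims. These include an induction on a sum of path lengths, and two cases separated by a tuned threshold. In this work, we show that these steps can be avoided.

\textbf{Main results:} We prove the theorem of \citet{BS} in full, using Hoeffding's inequality as the only external result. The proof rests on a count. \AWP\ visits $2K-1$ nodes, and only $K-1$ nodes lie strictly above $Q$. Hence, it visits a set $X$ of $K$ nodes at or below $Q$. Every such set satisfies
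\[
\D_{P_o}\le\beta\,\D_X\le 2\beta\Big(\frac{\log K}{\log(1/q)}+1\Big)\D_Q,
\]
where $\beta$ is the slack in the greedy choice and $q$ is the split quality of the tree. The first inequality holds node by node. The second is a sum over levels, and does not involve the algorithm. We also shorten the proof of the query bound, by applying the failed splitting test directly to the sampled node. As a by-product, Appendix~\ref{app:const} gives the factor $2+2\beta/(1-q)$, which does not grow with $K$.

\subsection*{Related work}

The only previous proof of the theorem that we know of is that of \citet{BS}; we use the numbering of their arXiv version. The algorithm and its estimator are theirs. Our Lemmas~\ref{lem:est}, \ref{lem:prob} and~\ref{lem:two} are their elementary Lemmas 3.1, 5.1 and 5.2 (first part), and we include condensed versions of their proofs. The greedy inequality in Eq.~(\ref{eq:greedy}), the idea of combining Lemma~\ref{lem:two} with geometric decay, and the threshold on the confidence radius in Lemma~\ref{lem:queries} also appear in their work. Our contribution is to replace the proofs of their two main lemmas, 5.3 and 5.4.

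The new proof also closes a small gap. The last display in Claim 2 of their Lemma 5.3 adds two multiples of the same quantity, with coefficients $2$ and $\beta\theta$, and uses $\max(2,\beta\theta)$ where the calculation gives $2+\beta\theta$. As written, it therefore yields the stated factor plus $2$. The argument below yields the stated factor.

Counting the nodes of a greedy tree that lie beyond an optimal tree is a standard step in adaptive tree approximation; see \citet{BD,Binev,BFV}. These works split nodes according to modified errors. \citet{EEM} apply such a count to the unmodified greedy rule, assuming that errors are subadditive and that each child retains at least a fixed fraction of its parent's error. For two trees with $K$ leaves each, the factors in \citet{Binev} and \citet{EEM} are linear in $K$, so they do not imply the theorem studied here.

\section{Setting and Notations}

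Let $S$ be a finite data set with unknown weights $w^*:S\to[0,1]$ that sum to $1$. Let $T$ be a tree with leaf set $S$ in which every internal node has two children. We count each node among its own ancestors and descendants. For a node $v$, let $\cL_v$ be the set of leaves descending from it, and put $N_v:=|\cL_v|$ and $w^*_v:=\sum_{x\in\cL_v}w^*(x)$. A weight query returns $w^*(x)$ for an example $x$, or $w^*_v$ for an internal node $v$. The \emph{discrepancy} of a node $v$, and of an arbitrary set of nodes $G$, is
\[
\D_v:=\sum_{x\in\cL_v}|w^*(x)-w^*_v/N_v|,\qquad \D_G:=\sum_{v\in G}\D_v.
\]
The tree has \emph{split quality} $q\in(0,1)$ if $\D_u\le q\D_v$ whenever $u$ is a child of $v$.

A \emph{pruning} is a set of nodes $Q$ whose leaf sets partition $S$. It induces the weighting $w_Q$ that equals $w^*_v/N_v$ on $\cL_v$ for each $v\in Q$. Thus, $\D_Q=\|w^*-w_Q\|_1\le2$. We say that a node is \emph{under} $Q$ if it has an ancestor in $Q$. The remaining nodes are the internal nodes of a full binary tree with leaf set $Q$, so there are exactly $|Q|-1$ of them.

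\section{Estimating the Discrepancy}

Let $z_1,\dots,z_m$ be the weights of $m$ independent uniform draws from $\cL_v$. The estimator of \citet{BS} can be written as
\begin{equation}\label{eq:est}
\hat\D_v:=\frac1m\sum_{i=1}^m Y_i,\qquad Y_i:=|w^*_v-N_vz_i|+(w^*_v-N_vz_i).
\end{equation}

\begin{lemma}\label{lem:est}
Fix $v$, $m\ge1$ and $\eta\in(0,1)$. With probability at least $1-\eta$, we have $|\hat\D_v-\D_v|\le w^*_v\sqrt{2\ln(2/\eta)/m}$.
\end{lemma}
\begin{proof}
The two terms of $Y_i$ have means $\D_v$ and $0$, and $Y_i=2\max(w^*_v-N_vz_i,0)\in[0,2w^*_v]$. The inequality of \citet{H} states that an average of $m$ i.i.d.\ variables in $[0,b]$ is within $b\sqrt{\ln(2/\eta)/(2m)}$ of its mean with probability at least $1-\eta$. Take $b=2w^*_v$.
\end{proof}

\section{Main result: the guarantees of \AWP}

The inputs of \AWP\ are $T$, a size $K\ge2$, a confidence parameter $\delta\in(0,1)$, and $\beta>1$. Each node $v$ has its own sample, initially empty. Its current size is denoted $M_v$, and $\hat\D_v$ is computed from it by Eq.~(\ref{eq:est}). Define
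\[
c:=\frac{2K\pi^2}{3\delta},\qquad
\Delta_v:=w^*_v\sqrt{\frac{2\ln(cM_v^2)}{M_v}},\qquad
U_v:=\hat\D_v+\Delta_v.
\]
If $M_v=0$, we take $\hat\D_v=0$ and $\Delta_v=\infty$. An empty maximum is $-\infty$. \AWP\ sets $P:=\{\text{root of }T\}$ and repeats the following iteration as long as $|P|<K$.
\begin{enumerate}
\item Select $v\in P$ with the largest $U_v$. Query the weight of a fresh uniform draw from $\cL_v$, and add it to the sample of $v$.
\item While some $v\in P$ passes the test
\begin{equation}\label{eq:test}
\beta(\hat\D_v-\Delta_v)\ge\max_{u\in P\setminus\{v\}}U_u,
\end{equation}
\emph{split} it: replace $v$ in $P$ by its children, query the weight of the right child, and obtain the weight of the left child by subtraction.
\end{enumerate}
The output $P_o$ is the final value of $P$.

A split creates two nodes with $U_u=\infty$, so no further split occurs in the same iteration. Hence, $|P|$ never exceeds $K$, and at most $2K-1$ nodes ever enter $P$. We call these nodes \emph{visited}. When \AWP\ returns, they are the $K$ nodes of $P_o$ and the $K-1$ nodes that were split.

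\begin{theorem}[{\citealp[Theorem 4.2]{BS}}]\label{thm:main}
Let $P_o$ be the output of \AWP\ on $T,K,\delta,\beta$, and let $Q$ minimize $\D_Q$ among the prunings of size $K$. The following hold together with probability at least $1-\delta$.
\begin{itemize}
\item If $T$ has split quality $q<1$, then $\D_{P_o}\le2\beta\big(\frac{\log K}{\log(1/q)}+1\big)\D_Q$.
\item The number of node weight queries is $K-1$.
\item The number of example weight queries is $\tilde O\big((1+\frac1{\beta-1})^2K^3\ln(1/\delta)/\D_{P_o}^2\big)$.
\end{itemize}
\end{theorem}

The last two statements need no assumption on the split quality. The constants and logarithms hidden by $\tilde O$ are given in Lemma~\ref{lem:queries}.

\section{Analysis}

We begin with two basic facts, and then prove the approximation factor and the query bound. The first fact is that all the confidence intervals are valid.

\begin{lemma}\label{lem:prob}
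Let $E_0$ be the event that $|\hat\D_v-\D_v|\le\Delta_v$ for all $v\in P$ throughout the run. Then $\mathbb{P}[E_0]\ge1-\delta$.
\end{lemma}
\begin{proof}
Condition on the run up to the moment when the $i$'th visited node $v$ enters $P$. Its sample can be read from an infinite sequence of fresh independent draws. By Lemma~\ref{lem:est} with $\eta=2/(cm^2)$, the probability that some prefix of this sequence violates the bound is at most $\sum_{m\ge1}2/(cm^2)=\delta/(2K)$. Sum over $i\le2K-1$.
\end{proof}

The second fact is that refining a pruning at most doubles its discrepancy.

\begin{lemma}\label{lem:two}
If the nodes of $G$ are under a pruning $Q$ and have disjoint leaf sets, then $\D_G\le2\D_Q$.
\end{lemma}
\begin{proof}
For $v\in G$, the function $w_Q$ takes a single value $b$ on $\cL_v$. Using the triangle inequality twice,
\[
\D_v\le\sum_{x\in\cL_v}|w^*(x)-b|+|N_vb-w^*_v|\le2\sum_{x\in\cL_v}|w^*(x)-w_Q(x)|.
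\]
Sum over $v\in G$.
\end{proof}

We now give the exchange argument.

\begin{lemma}\label{lem:approx}
Suppose that $E_0$ holds and that $T$ has split quality $q$. Put $\ell:=\log K/\log(1/q)$. Then $\D_{P_o}\le2\beta(\ell+1)\D_Q$ for every pruning $Q$ of size $K$.
\end{lemma}
\begin{proof}
There are $2K-1$ visited nodes, and only $K-1$ nodes of $T$ are not under $Q$. Let $X$ be any set of $K$ visited nodes under $Q$.

First, we compare $P_o$ with $X$. Let $p\in P_o$, and let $s$ be a node that was split. Just before that split, $P$ contained an ancestor $u$ of $p$, and
\begin{equation}\label{eq:greedy}
\D_p\le\D_u\le\beta\D_s.
\end{equation}
The first inequality holds by the split quality. The second follows from Eq.~(\ref{eq:test}) and $E_0$, and is trivial if $u=s$. Since $|P_o|=|X|$, we can match the nodes of $P_o\setminus X$ with those of $X\setminus P_o$, all of which were split. Summing Eq.~(\ref{eq:greedy}) over the matched pairs and adding the common nodes gives $\D_{P_o}\le\beta\D_X$.

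Next, we compare $X$ with $Q$. Group the nodes of $X$ by their distance $j$ from their ancestor in $Q$. The group $j=0$ is a subset of $Q$, so it contributes at most $\D_Q$. Each group with $1\le j\le\ell$ has disjoint leaf sets, so it contributes at most $2\D_Q$ by Lemma~\ref{lem:two}. Each of the at most $K$ remaining nodes has discrepancy at most $q^\ell\D_Q=\D_Q/K$. Therefore, $\D_X\le(1+2\ell+1)\D_Q$.
\end{proof}

It remains to count the queries of examples. The third statement of the theorem is vacuous if $\D_{P_o}=0$, so we exclude this case.

\begin{lemma}\label{lem:queries}
Suppose that $E_0$ holds and $\D_{P_o}>0$. Put $\epsilon:=\frac{\beta-1}{4\beta K}\D_{P_o}\in(0,1)$. Then each visited node is sampled at most $1+4\epsilon^{-2}\ln(64c/\epsilon^4)$ times.
\end{lemma}
\begin{proof}
Consider a moment when Step 1 selects a node $v$ that already has $m\ge1$ samples. The previous iteration ended with $v$ failing the test in Eq.~(\ref{eq:test}), and $U_v$ is maximal. Hence, $\beta(U_v-2\Delta_v)<U_v$. By $E_0$, we also have $U_v\ge U_u\ge\D_u$ for all $u\in P$. Thus,
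\begin{equation}\label{eq:radius}
\Delta_v>\frac{\beta-1}{2\beta}\,U_v\ge\frac{\beta-1}{2\beta K}\,\D_P\ge\epsilon,
\end{equation}
where the last step is Lemma~\ref{lem:two}, since the nodes of $P_o$ are under $P$.

As $w^*_v\le1$, this gives $m<2\epsilon^{-2}\ln(cm^2)$. Substituting the standard bound $\ln m\le\ln a+m/a$ with $a=8/\epsilon^2$, we get $m<2\epsilon^{-2}\ln(64c/\epsilon^4)+m/2$. So $v$ is selected again only while $m<4\epsilon^{-2}\ln(64c/\epsilon^4)$.
\end{proof}

The theorem now follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:prob}, it suffices to prove the statements under $E_0$. The first is Lemma~\ref{lem:approx}. The second holds because each of the $K-1$ splits makes one node query. By Lemma~\ref{lem:queries}, the number of example queries is at most
\[
(2K-1)\left(1+\Big(1+\frac1{\beta-1}\Big)^2\frac{64K^2}{\D_{P_o}^2}\ln\frac{64c}{\epsilon^4}\right).
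\]
Since $c=O(K/\delta)$, this is the third statement.
\end{proof}

Like the original statement, the theorem concerns runs that return an output. Under $E_0$, a run can fail to return only if it has already reached a pruning with $w_P=w^*$. Indeed, while $\D_P>0$, a leaf cannot pass the test in Eq.~(\ref{eq:test}), because its discrepancy is zero. In addition, $\Delta_v\to0$ as $M_v\to\infty$, so the first two inequalities of Eq.~(\ref{eq:radius}) force a split after finitely many queries.

\section{Conclusions}

We derived the approximation factor of \AWP\ by exchanging its output for $K$ visited nodes under the optimal pruning, and its query complexity from a single failed splitting test. The exchange uses only three properties: splits are approximately greedy, errors decay geometrically along paths, and refinement increases the error by at most a constant factor. It therefore applies to other node errors with these properties as well.

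\appendix

\section{An approximation factor independent of $K$}\label{app:const}

The following lemma is not needed for Theorem~\ref{thm:main}. It shows that grouping nodes by their discrepancy, instead of their distance from $Q$, removes the dependence on $K$.

\begin{lemma}
Under the assumptions of Lemma~\ref{lem:approx}, $\D_{P_o}\le\big(2+\frac{2\beta}{1-q}\big)\D_Q$.
\end{lemma}
\begin{proof}
Take $X$ as in the proof of Lemma~\ref{lem:approx}, and put $\lambda:=\max_{p\in P_o}\D_p/\beta$. We may assume that $\lambda>0$. By Eq.~(\ref{eq:greedy}), every node of $X\setminus P_o$ has discrepancy at least $\lambda$. Hence, the sets
\[
G_j:=\{v\in X\setminus P_o:\ \lambda q^{-j}\le\D_v<\lambda q^{-j-1}\},\qquad j=0,1,2,\dots
\]
partition $X\setminus P_o$. By the split quality, no node of $G_j$ is a strict ancestor of another. Lemma~\ref{lem:two} thus gives $\lambda q^{-j}|G_j|\le2\D_Q$. Multiplying by $q^j$ and summing, we get $\lambda|X\setminus P_o|\le2\D_Q/(1-q)$. Since $|P_o\setminus X|=|X\setminus P_o|$, one more use of Lemma~\ref{lem:two} gives
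\[
\D_{P_o}\le\D_{P_o\cap X}+\beta\lambda|P_o\setminus X|\le2\D_Q+\frac{2\beta}{1-q}\D_Q.\qedhere
\]
\end{proof}

\end{document}
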